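# On spectral gaps and the rank of extreme matrices in semi-definite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the semi-definite system

$$X\succeq 0,\qquad A_i\circ X=b_i\quad (i=1,\dots,m). \tag{1}$$

The Barvinok–Pataki bound says that the smallest rank $\rho$ of a solution satisfies $\rho(\rho+1)/2\le m$. We show that it belongs to a family of bounds governed by spectral gaps. Assume that $b\ne0$ and that (1) has a positive definite solution; for a feasible system the latter is arranged by passing to a face. Suppose that every nonzero matrix $\sum y_iA_i$ with $yb\ge0$ satisfies $\lambda_j>\max(0,\lambda_{j+1})$ for at least one $j$ in a set $\{N_1<\dots<N_\ell\}$. We prove that

$$\rho\le \ell\qquad\text{and}\qquad \rho+N_1+\dots+N_{\rho-1}\le m. \tag{2}$$

The choice $N_j=j$ is always allowed and gives the Barvinok–Pataki bound. For complex and quaternionic data, $N_j=2j$ and $N_j=4j$ give its sharp Hermitian versions. We also extend Barvinok's refinement for bounded sets. For linearly independent $A_i$ and almost every feasible $b$, the first bound is exact in a suitable basis. The proof is topological, and it also gives a result on the multiplicity of interior eigenvalues.

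## 1 Introduction

Let $A_1,\dots,A_m,C$ be real symmetric $n$ by $n$ matrices, and put $A(y)=\sum y_iA_i$. We are concerned with the primal and dual feasible sets of a semi-definite program (SDP),

$$P=\{X : X\succeq0,\ A_i\circ X=b_i\ (i=1,\dots,m)\}$$

and

$$D=\{y : A(y)-C\succeq0\}.$$

Write $t(r)=r(r+1)/2$. Pataki [Pat94], [Pat98] described the faces of these sets and deduced that an extreme point of $P$ of rank $\rho$ satisfies $t(\rho)\le m$; see also Barvinok [Bar95]. Barvinok [Bar01] gained one more equation when $P$ is bounded and $n>\rho\ge2$. Earlier forms of this refinement, which go back to Bohnenblust, are in [FL76] and [AP79]. Im and Wolkowicz [IW21] subtract from $m$ equations that facial reduction makes redundant. For Hermitian matrices over a division algebra of real dimension $d$, the bound becomes $\rho+d\binom\rho2\le m$; see [Fay06].

The inequality $t(\rho)\le m$ is sharp in terms of $m$ alone, so a better bound has to use the data. We say that a symmetric matrix has a *gap at $j$* if its $j$th largest eigenvalue is positive and exceeds the next one, if there is one. A set of positions is a *transversal* of a family of matrices if every member has a gap at one of these positions. The position may vary from member to member.

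Our main result, Theorem 3.1, proves (2) on every nonempty face of $P$ with $b\ne0$, for every transversal of the family attached to that face. It contains the bounds of Pataki and Barvinok. For strictly feasible systems with $b\neq 0$ it also has the following consequences.

- The minimum rank is at most the size of any transversal, however large $m$ is and wherever the positions lie in the spectrum.
- The Hermitian bound $\rho+d\binom\rho2\le m$ needs no Hermitian structure. It holds for any $d$ as soon as $P$ is bounded and $\det A(y)$ is a $d$th power.
- For linearly independent $A_i$ the bounds survive small perturbations. In particular, the complex bound $\rho^2\le m$ holds for all real systems near a complex one.

We do not give an algorithm for finding the low-rank matrix.

The closest method is the theory of quadratic inequalities of Agrachev and Lerario [AL12]. It concerns a single vector, that is, rank one, and gives solvability criteria in terms of the inertia of $A(y)$. We borrow from it the incidence set and its two projections, and we regard the one-vector case of our results as essentially known. Related rank-one results, on convexity of numerical ranges when the largest eigenvalue has constant multiplicity, are in [GJK04].

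Two other special cases have precedents. For the transversal $\{1,\dots,\ell\}$, the bound $\rho\le\ell$ follows from trace minimization and complementary slackness. For consecutive positions, a count of the same shape as the second bound in (2) occurs in the local analysis of the Burer–Monteiro method [BVB20, Theorem 3.4]. Our new step handles arbitrary positions: we attach a separate obstruction to each position and take the tensor product of the obstructions.

Section 2 proves a topological theorem on continuous families of symmetric matrices. Section 3 applies it to the faces of $P$ and $D$, and Section 4 to eigenvalue multiplicities. Appendix A states the standard facts from sheaf theory that we use. Appendix B shows in what sense the bounds are sharp.

**Notation**

$\mathcal S^n$ is the space of real symmetric $n$ by $n$ matrices, and $A\circ B=\operatorname{tr}AB$. The eigenvalues of $M\in\mathcal S^n$ are $\lambda_1(M)\ge\dots\ge\lambda_n(M)$, and $n_+(M)$ is the number of positive ones. We put $\lambda_j^+=\max(0,\lambda_j)$ and $\lambda^+_{n+1}=0$. Thus $M$ has a gap at $j\in\{1,\dots,n\}$ if and only if

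$$\lambda_j^+(M)>\lambda_{j+1}^+(M).$$

If $n_+(M)\ge1$, then $M$ has a gap at $n_+(M)$ and at no later position. Cohomology has coefficients in $\mathbb F=\mathbb Z/2$.

## 2 Results on families of symmetric matrices

In this section $\Delta$ is homeomorphic to a closed ball of dimension $k$, and $M:\Delta\to\mathcal S^n$ is continuous. For $r\ge1$ we say that $M$ *blocks $r$ vectors* if, for all nonzero $x_1,\dots,x_r\in\mathbb R^n$, the set

$$\{y\in\Delta : x_i^TM(y)x_i\le0\ \ (i=1,\dots,r)\} \tag{2.1}$$

is nonempty and contractible. The vectors may be repeated, so $M$ then blocks $s$ vectors for $1\le s\le r$.

**Theorem 2.1** *Suppose that $M$ blocks $r$ vectors, and let $\{N_1<\dots<N_\ell\}$ be a transversal of $\{M(y):y\in\Delta\}$. Then*

1. *$\ell>r$.*
2. *$k\ge r+N_1+\dots+N_r$.*
3. *If equality holds in 2, then some connected component of $\{y : n_+(M(y))>N_r\}$ is disjoint from $\partial\Delta$.*

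The proof rests on three lemmas. Let $\Pi=\mathbb RP^{n-1}$. Recall that $H^*(\Pi)=\mathbb F[\alpha]/(\alpha^n)$, where $\alpha$ has degree one.

**Lemma 2.2** *Let $B\in\mathcal S^n$ and $\nu=n_+(B)$. The restriction map from $H^*(\Pi)$ to the cohomology of $\{[x]\in\Pi : x^TBx\le0\}$ is onto. Its kernel is spanned by the $\alpha^j$ with $j\ge n-\nu$.*

**Proof** Write $x=x_++x_-$, where $x_+$ lies in the sum of the eigenspaces with positive eigenvalues and $x_-$ in its orthogonal complement. If $x\ne0$ and $x^TBx\le0$, then $x_-\neq0$, and shrinking $x_+$ to zero preserves the inequality. So the set deformation retracts onto a linear $\mathbb RP^{n-\nu-1}$, which is empty if $\nu=n$. □

For a closed set $Z\subseteq\Delta\times\Pi$, let $G(Z)$ be the complex of sheaves on $\Delta$ defined in Appendix A. Its stalk at $y$ computes the cohomology of the fiber $Z_y$. Put $E=G(\Delta\times\Pi)$, and fix global cocycles of $E$ representing $1,\alpha,\dots,\alpha^{n-1}$. For $0\le N\le n$ they define a map of complexes

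$$T_N:=\bigoplus_{0\le j<n-N}\mathbb F_\Delta[-j]\longrightarrow E,$$

where $\mathbb F_\Delta[-j]$ is the constant sheaf placed in degree $j$. For a continuous function $\mu:\Delta\to[0,\infty)$ let

$$Z(\mu)=\{(y,[x]) : x^TM(y)x\le\mu(y)\,x^Tx\}.$$

Define $Q(N,\mu)$ to be the mapping cone of the composite $T_N\to E\to G(Z(\mu))$.

**Lemma 2.3** *Let $y\in\Delta$ and $\nu=n_+(M(y)-\mu(y)I)$.*

1. *If $\nu=N$, the stalk of $Q(N,\mu)$ at $y$ has no cohomology.*
2. *If $\nu>N$, this stalk has no cohomology above degree $n-N-2$, and the connecting map*
$$\mathcal H^{n-N-2}(Q(N,\mu))\to\mathcal H^{n-N-1}(T_N)=\mathbb F_\Delta$$
*is an isomorphism at $y$.*

**Proof** By Fact A.1 and Lemma 2.2, the map $T_N\to G(Z(\mu))$ induces on stalk cohomology the natural map

$$\operatorname{lin}\{\alpha^j : j<n-N\}\longrightarrow\mathbb F[\alpha]/(\alpha^{n-\nu}).$$

If $\nu=N$, this map is bijective. If $\nu>N$, it is onto, and its kernel is spanned by $\alpha^{n-\nu},\dots,\alpha^{n-N-1}$. By the long exact sequence, the cohomology of the mapping cone in degree $j$ is then the part of this kernel in degree $j+1$. □

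**Lemma 2.4** *Suppose that $M$ blocks $r$ vectors. Let $1\le N_i\le n$, and let $\mu_i\ge0$ be continuous $(i=1,\dots,r)$. Then*

$$H^{r(n-1)}\Big(\Delta;\ \bigotimes_{i=1}^rQ(N_i,\mu_i)\Big)\ne0 .$$

**Proof** Let $R_i$ be the mapping cone of $T_{N_i}\to E$. Since $Z(0)\subseteq Z(\mu_i)$, restriction gives maps

$$\bigotimes_iR_i\longrightarrow\bigotimes_iQ(N_i,\mu_i)\longrightarrow\bigotimes_iQ(N_i,0). \tag{2.2}$$

It is enough to show that the first complex has nonzero hypercohomology in degree $r(n-1)$, and that the composite induces an isomorphism in hypercohomology.

By Fact A.1, $T_0\to E$ is a quasi-isomorphism. Hence $R_i$ is quasi-isomorphic to the sum of the $\mathbb F_\Delta[-j]$ with $n-N_i\le j\le n-1$. As $N_i\ge1$, the term $j=n-1$ is present. Since $\Delta$ is contractible, $H^{r(n-1)}(\Delta;\bigotimes R_i)=\mathbb F$.

Next put $G=G(Z(0))$. We claim that $E^{\otimes s}\to G^{\otimes s}$ induces an isomorphism in hypercohomology for $0\le s\le r$. For $s=0$ the map is the identity. For $s\ge1$, Fact A.1 identifies the induced map with the restriction $H^*(\Delta\times\Pi^s)\to H^*(Z^{(s)})$, where

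$$Z^{(s)}=\{(y,[x_1],\dots,[x_s]) : x_i^TM(y)x_i\le0\ \ (i=1,\dots,s)\}.$$

Both spaces project onto $\Pi^s$ with contractible fibers, because $M$ blocks $s$ vectors. By Fact A.2 both projections induce isomorphisms in cohomology, and the claim follows.

Finally, filter the two outer complexes in (2.2) by the number of tensor factors taken from the $T_{N_i}$. The filtrations are finite, and the composite respects them. Each $T_{N_i}$ is a sum of shifted constant sheaves. So on each successive quotient the composite is a direct sum of shifts of the maps $E^{\otimes s}\to G^{\otimes s}$. The claim and the five lemma complete the proof. □

**Proof of Theorem 2.1** If $\ell\le r$, we replace $r$ by $\ell$ and put $h\equiv0$. If $\ell>r$, we put $h(y)=\lambda^+_{N_r+1}(M(y))$. In both cases,

$$h(y)=0\ \Longrightarrow\ M(y)\text{ has a gap at one of }N_1,\dots,N_r. \tag{2.3}$$

In the second case this holds because $h(y)=0$ rules out gaps after position $N_r$. Define

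$$\mu_i(y)=\lambda^+_{N_i+1}(M(y))-h(y),\qquad Q=\bigotimes_{i=1}^rQ(N_i,\mu_i),\qquad\Omega=\{y : h(y)>0\}.$$

The $\mu_i$ are continuous and nonnegative, so Lemma 2.4 gives

$$H^{r(n-1)}(\Delta;Q)\neq0. \tag{2.4}$$

We now examine the stalks of $Q$. Over a field, their cohomology is the tensor product of the stalk cohomologies of the factors.

Let $y\notin\Omega$. By (2.3), $M(y)$ has a gap at some $N_i$ with $i\le r$. Then exactly $N_i$ eigenvalues of $M(y)$ exceed $\mu_i(y)$. By Lemma 2.3 the $i$th factor has no cohomology at $y$, and so neither has $Q$. If $\ell\le r$, then $\Omega$ is empty, and this contradicts (2.4). This proves 1.

From now on $\ell>r$, so $\Omega$ is the set named in 3. Let $y\in\Omega$. For every $i\le r$ we have $\lambda_{N_i+1}(M(y))>\mu_i(y)$, so the second part of Lemma 2.3 applies to every factor. Put

$$e=\sum_{i=1}^r(n-N_i-2).$$

It follows that $\mathcal H^j(Q)=0$ for $j>e$, and that $\mathcal H^e(Q)$ is the constant sheaf on $\Omega$ extended by zero. We denote this sheaf by $\mathbb F_\Omega$.

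Fact A.3 and (2.4) now give $r(n-1)\le k+e$, which is 2. In the case of equality they give $H^k(\Delta;\mathbb F_\Omega)\ne0$, and 3 follows from the last statement of Fact A.3. □

## 3 Ranks on the faces of semi-definite programs

Let $F$ be a nonempty face of $P$, for example $P$ itself or a nonempty set of optimal solutions. By [Pat94, Theorem 3.1] and the description of the faces of the semi-definite cone [BC75],

$$F=\{X\in P : \operatorname{range}X\subseteq V\}, \tag{3.1}$$

where $V$ is the sum of the ranges of the matrices in $F$. If $b=0$, then $0\in F$. We therefore assume throughout this section that $b\ne0$.

Let $n_F=\dim V$, and let the columns of $U$ be any basis of $V$. Put

$$L_F=\{U^TA(y)U : y\in\mathbb R^m\},\qquad \mathcal M_F=\{U^TA(y)U : yb\ge0\}\setminus\{0\}.$$

Let $m_F=\dim L_F\le m$, and let $\nu_F$ be the smallest value of $n_+$ on $\mathcal M_F$. Equations made redundant by facial reduction, which are the saving used in [IW21], are not counted in $m_F$.

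An average of finitely many members of $F$ has the form $UX_0U^T$ with $X_0\succ0$. The linear function $\beta(M)=M\circ X_0$ on $L_F$ satisfies $\beta(U^TA(y)U)=yb$. Hence $\beta\neq0$, and $\mathcal M_F$ is the half-space $\{\beta\ge0\}$ without the origin. A nonzero $M\preceq0$ has $\beta(M)<0$, so $\nu_F\ge1$. In particular, *the values of $n_+$ on $\mathcal M_F$ always form a transversal, and so does $\{1,\dots,n_F\}$.*

**Theorem 3.1** *Let $b\neq0$, let $F$ be a nonempty face of $P$, and let $\rho$ be the smallest rank of a matrix in $F$. Every matrix of rank $\rho$ in $F$ is an extreme point of $P$. For every transversal $\{N_1<\dots<N_\ell\}$ of $\mathcal M_F$ the following hold.*

1. *$\rho\le\ell$.*
2. *$\rho+N_1+\dots+N_{\rho-1}\le m_F$.*
3. *The inequality in 2 is strict if $F$ is bounded, $\rho\ge2$ and $n_F>\nu_F+N_{\rho-1}$.*

**Proof** Let $X\in F$, and suppose that $X\pm Y\in P$ with $Y\ne0$. Then $\operatorname{range}Y\subseteq\operatorname{range}X$. The line $X+\mathbb RY$ satisfies the equations and leaves the semi-definite cone at a matrix of rank smaller than that of $X$. This matrix lies in $F$ by (3.1). The first assertion follows.

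Statements 1 and 2 are clear for $\rho=1$, so let $r=\rho-1\ge1$. Take nonzero vectors $x_1,\dots,x_r\in\mathbb R^{n_F}$. If $\beta$ were a combination of the functions $M\mapsto x_i^TMx_i$ with coefficients $\theta_i\ge0$, then $U(\sum\theta_ix_ix_i^T)U^T$ would be a member of $F$ of rank at most $r$. This is impossible, so Farkas' lemma gives $M_1\in L_F$ with

$$\beta(M_1)>0,\qquad x_i^TM_1x_i\le0\quad(i=1,\dots,r). \tag{3.2}$$

Consider the hemisphere

$$\Delta=\{M\in L_F : M\circ M=1,\ \beta(M)\ge0\}.$$

It is a closed ball of dimension $k=m_F-1$. We take its inclusion in $\mathcal S^{n_F}$ as our family. The set (2.1) contains the normalization of $M_1$, and it is contracted to that point by normalizing $(1-\tau)M+\tau M_1$ for $0\le\tau\le1$. This matrix never vanishes, since $\beta$ is positive on it for $\tau>0$. So the family blocks $r$ vectors. Theorem 2.1 gives $\ell>r$ and $m_F-1\ge r+N_1+\dots+N_r$, which are 1 and 2.

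For 3 we use a different ball. As $F$ is bounded, no nonzero positive semi-definite matrix is orthogonal to $L_F$. By separation, $L_F$ contains a matrix $M_0\succ0$, and we scale it so that $\beta(M_0)=1$. Let $\Delta$ be a closed Euclidean ball with center $M_0$ in the hyperplane $\{\beta=1\}$ of $L_F$. It has dimension $m_F-1$ and lies in $\mathcal M_F$.

If the radius is large enough, this family blocks $r$ vectors. Indeed, take $M_1$ from (3.2). For small $\epsilon>0$, a positive multiple of $M_1-\epsilon M_0$ lies in the hyperplane and is strictly negative on each $x_i$. It is then also negative on nearby tuples of vectors. By compactness, finitely many such matrices serve all tuples of unit vectors, and we choose $\Delta$ to contain them. Each set (2.1) is now nonempty and convex.

Let $\Omega=\{M\in\Delta : n_+(M)>N_r\}$. Moving toward $M_0$ does not decrease $n_+$, and $n_F>N_r$. So $\Omega$ is star-shaped about $M_0$, and hence connected. By the third part of Theorem 2.1 it remains to show that $\Omega$ meets $\partial\Delta$.

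Choose $M'\in\mathcal M_F$ with $n_+(M')=\nu_F$, and put $W=\beta(M')M_0-M'$. Then $\beta(W)=0$, and $W\ne0$ because $\nu_F<n_F$. Since $-W\preceq M'$, the matrix $W$ has at most $\nu_F$ negative eigenvalues. Therefore

$$n_+(M_0+\tau W)\ge n_F-\nu_F>N_r\qquad\text{for all }\tau\ge0 .$$

This ray crosses $\partial\Delta$ at a point of $\Omega$. □

**Remark 3.2** The theorem also covers the dual program. Let the $A_i$ be linearly independent, with $C$ outside their span. The slack map $y\mapsto A(y)-C$ identifies $D$ with

$$\{S\succeq0 : B\circ S=-B\circ C\ \text{ for all }B\text{ orthogonal to }A_1,\dots,A_m\}.$$

This is a primal set with $t(n)-m$ equations and nonzero right-hand side. So Theorem 3.1 bounds the smallest rank of a slack matrix on each nonempty face of $D$.

We first check that the classical results are special cases.

**Corollary 3.3** ([Pat94], [Bar01])

1. *Every extreme point $X$ of $P$ satisfies $t(\operatorname{rank}X)\le m$.*
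2. *Let $P$ be nonempty and bounded, $r\ge1$, $n\ge r+2$ and $m=t(r+1)$. Then $P$ contains a matrix of rank at most $r$.*

**Proof** For 1, take $F=\{X\}$ and $N_j=j$.

For 2, take $F=P$ and suppose that $\rho>r$. The transversal $N_j=j$ gives $\rho=r+1$ and $m_P=m$. If $P$ had no positive definite member, separation would give $y$ with $0\ne A(y)\succeq0$ and $yb=0$. Then $U^TA(y)U=0$, contrary to $m_P=m$. So $n_P=n$.

The transversal $\{\nu_P,\dots,n\}$ gives $t(\rho)+r(\nu_P-1)\le m$, so $\nu_P=1$. Now the third part of Theorem 3.1, with $N_j=j$, gives the contradiction $t(\rho)<m$. □

Other transversals give stronger bounds.

**Corollary 3.4** *Let $b\ne0$, and suppose that $P$ contains a positive definite matrix. Take $U=I$, and let $\rho$ be the smallest rank in $P$.*

1. *$\rho$ is at most the number of distinct values of $n_+$ on $\mathcal M_P$.*
2. *For each $j\le\nu_P$, $\rho$ is at most the largest multiplicity of $\lambda_j(M)$ over $M\in\mathcal M_P$.*
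3. *If every $M\in\mathcal M_P$ has a gap at a multiple of $d$, then*
$$\rho\le n/d\qquad\text{and}\qquad\rho+d\binom\rho2\le m. \tag{3.3}$$
4. *If $P$ is bounded and $\det A(y)$ is the $d$th power of a polynomial in $y$, then (3.3) holds. Its second inequality is strict when $\rho\ge2$ and $n>d\rho$.*

**Proof** Parts 1 and 3 are direct applications of Theorem 3.1. In 2, if the largest multiplicity is $s$, then $\{j,\dots,\min(n,j+s-1)\}$ is a transversal.

In 4, choose a positive definite $M_0\in L_P$. For $M\in L_P$, the number $n_+(M)$ counts the positive roots of $\tau\mapsto\det(M-\tau M_0)$ with multiplicity. It is therefore divisible by $d$. So $\{\nu_P,\nu_P+d,\dots,n\}$ is a transversal, with $\nu_P\ge d$. This gives (3.3). If $\rho\ge2$ and the second inequality is an equality, then $\nu_P=d$, and the third part of Theorem 3.1 forces $n\le d+d(\rho-1)$. □

A complex or quaternionic Hermitian matrix, viewed as a real quadratic form, has all its multiplicities divisible by $d=2$ or $d=4$. A solution built from $\rho$ real vectors is the same thing as a solution built from $\rho$ complex or quaternionic vectors. So (3.3) contains the Hermitian bounds for strictly feasible systems. A perturbation destroys the Hermitian structure, but it does not destroy a transversal.

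**Corollary 3.5** *In the setting of Corollary 3.4, let the $A_i$ be linearly independent, and let $\{N_1<\dots<N_\ell\}$ be a transversal of $\mathcal M_P$. Then every real system whose data are sufficiently close to $(A_1,\dots,A_m,b)$ has a positive definite solution, and its smallest rank satisfies (2).*

**Proof** We claim that for nearby data $(A',b')$, each $A'(y)$ with $|y|=1$ and $yb'\ge0$ has a gap at some $N_j$. Otherwise, by compactness and the continuity of eigenvalues, there is a unit vector $y$ with $yb\ge0$ for which $A(y)$ has no such gap. Since $A(y)\ne0$, this contradicts the hypothesis.

Nearby $A_i'$ are independent, so the perturbed equations have a symmetric solution. If none were positive definite, separation would give $y$ with $0\neq A'(y)\preceq0$ and $yb'\ge0$, contrary to the claim. Now apply Theorem 3.1. □

## 4 Multiplicity of interior eigenvalues

Let $\mathcal C\subseteq\mathcal S^n$ be a nonempty compact convex set of dimension $k$. For $r\ge1$ put

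$$v_r=\max\Big\{\min_{M\in\mathcal C}M\circ X\ :\ X\succeq0,\ \operatorname{tr}X=1,\ \operatorname{rank}X\le r\Big\}.$$

By the minimax theorem, $v_n$ is the optimal value of the eigenvalue-optimization problem $\min_{\mathcal C}\lambda_1$. If this value exceeds $v_r$, complementary slackness shows that the optimal eigenvalue has multiplicity greater than $r$.

That argument depends on the convexity of $\lambda_1$. Theorem 2.1 gives a substitute for the other eigenvalues, although the matrix it produces need not be a minimizer.

**Theorem 4.1** *Let $1\le N_1<\dots<N_\ell\le n$. Assume that $\ell\le r$, or that $\ell>r$ and $k<r+N_1+\dots+N_r$. Then there is a matrix $M\in\mathcal C$ such that, for every $j\in\{N_1,\dots,N_\ell\}$, either $\lambda_j(M)\le v_r$, or $j<n$ and $\lambda_j(M)=\lambda_{j+1}(M)$.*

**Proof** Let $x_1,\dots,x_r$ be unit vectors, and let $\theta$ range over the standard simplex. By the minimax theorem,

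$$\min_{M\in\mathcal C}\max_i\,x_i^TMx_i=\max_\theta\min_{M\in\mathcal C}M\circ\sum_i\theta_ix_ix_i^T\le v_r .$$

So for the family $M-v_rI$, $M\in\mathcal C$, the sets (2.1) are nonempty and convex. By Theorem 2.1, $\{N_1,\dots,N_\ell\}$ is not a transversal of this family, which is the assertion. □

**Corollary 4.2** *Suppose that $\lambda_j(M)>v_r$ for all $M\in\mathcal C$. Then $j+r\le n$, and some $M\in\mathcal C$ satisfies*

$$\lambda_j(M)=\lambda_{j+1}(M)=\dots=\lambda_{j+r}(M).$$

*Moreover, any $r$ or fewer of the equations $\lambda_i(M)=\lambda_{i+1}(M)$ with $i\le j$ have a common solution in $\mathcal C$.*

**Proof** Apply Theorem 4.1 to the positions $j,\dots,\min(n,j+r-1)$. Starting from $\lambda_j(M)>v_r$, each of these eigenvalues equals the next one, which therefore also exceeds $v_r$. In particular, $n$ is not among the positions. For the last statement, apply the theorem to the chosen positions $i$. □

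Corollary 4.2 makes no assumption on the dimension of $\mathcal C$.

## A Appendix: facts from sheaf theory

The following facts are standard; see [KS90, Chapters II and III] and [Bre97]. A *complex* is a bounded below complex of sheaves of $\mathbb F$-vector spaces on the $k$-ball $\Delta$, with finitely many nonzero cohomology sheaves $\mathcal H^j$. We write $H^*(\Delta;K)$ for the hypercohomology of $K$. Quasi-isomorphisms preserve hypercohomology. Since $\mathbb F$ is a field, tensor products preserve quasi-isomorphisms.

For a closed set $Z\subseteq\Delta\times\Pi$, extend the constant sheaf on $Z$ by zero, take its Godement resolution, and let $G(Z)$ be the direct image of this resolution on $\Delta$. The global sections of $G(Z)$ compute $H^*(Z)$. An inclusion $Z'\subseteq Z$ gives a restriction map of complexes $G(Z)\to G(Z')$, and these maps are compatible with composition.

**Fact A.1** (Proper base change and the Künneth formula) *The stalk of $G(Z)$ at $y$ has cohomology $H^*(Z_y)$. For $s\ge1$,*

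$$H^*(\Delta;G(Z)^{\otimes s})\cong H^*(Z\times_\Delta\dots\times_\Delta Z),$$

*with $s$ factors on the right. Both identifications commute with restriction to closed subsets of $Z$.*

**Fact A.2** (Vietoris–Begle) *A continuous surjection of compact metric spaces with contractible fibers induces an isomorphism in sheaf cohomology with coefficients in $\mathbb F$.*

**Fact A.3** *If $\mathcal H^j(K)=0$ for all $j>e$, then $H^j(\Delta;K)=0$ for all $j>k+e$, and*

$$H^{k+e}(\Delta;K)\cong H^k(\Delta;\mathcal H^e(K)).$$

*If $\Omega\subseteq\Delta$ is open and each of its components meets $\partial\Delta$, then $H^k(\Delta;\mathbb F_\Omega)=0$.*

The first part follows from the hypercohomology spectral sequence, since no sheaf on $\Delta$ has cohomology above degree $k$. The second is Poincaré–Lefschetz duality for the manifold with boundary $\Omega$:

$$H^k(\Delta;\mathbb F_\Omega)=H^k_c(\Omega)\cong H_0(\Omega,\Omega\cap\partial\Delta).$$

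## B Appendix: sharpness of the bounds

We first give systems for which both inequalities in (2) are equalities.

**Example B.1** Let $\mathbb K$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $d$, and let $s\ge2$. Let $L$ be the space of Hermitian $s$ by $s$ matrices over $\mathbb K$, acting on $\mathbb K^s=\mathbb R^{ds}$. Consider the system

$$X\succeq0,\qquad M\circ X=\operatorname{tr}M\quad(M\in L), \tag{B.1}$$

with real traces. It has $m=s+d\binom s2$ independent equations, the solution $X=I$, and the transversal $\{d,2d,\dots,sd\}$.

Suppose that $X=\sum_{i=1}^{s-1}x_ix_i^T$. The projector $M$ onto the orthogonal complement of the $\mathbb K$-span of the $x_i$ belongs to $L$, and $M\circ X=0<\operatorname{tr}M$. So $X$ is not a solution. Hence $\rho=s$, and both inequalities in (2) are equalities.

For $d=8$ and $s=2$, let $L$ consist of the matrices

$$\begin{pmatrix}\sigma I_8&L_u\\L_u^T&\tau I_8\end{pmatrix},$$

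where $\sigma,\tau\in\mathbb R$ and $L_u$ is left multiplication by the octonion $u$. The traceless part of such a matrix has scalar square, so $\{8,16\}$ is a transversal for (B.1). A solution $xx^T$ with $x=(x_1,x_2)$ would have $x_1,x_2\ne0$ and $x_1\perp ux_2$ for all $u$. This is impossible, as $u\mapsto ux_2$ is onto. Hence $\rho=2$ and $\rho+N_1=10=m$.

All these feasible sets are bounded and have $n=\nu_P+N_{\rho-1}$. So the condition on $n_F$ in Theorem 3.1 cannot be relaxed to a weak inequality. □

A change of basis $A_i\mapsto U^TA_iU$ preserves ranks and inertia, but it moves the gaps. With this freedom, the first bound in (2) is almost always exact.

**Theorem B.2** *Let $A_1,\dots,A_m$ be linearly independent. For Lebesgue almost every $b$ with $P\ne\emptyset$, the smallest rank in $P$ equals the smallest size of a transversal of $\mathcal M_P$, minimized over the basis $U$.*

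**Proof** By Sard's theorem, almost every $b$ is nonzero and is a regular value of each of the maps

$$Y\mapsto(A_i\circ YY^T)_{i=1}^m,\qquad Y\in\mathbb R^{n\times r},\quad 1\le r\le n.$$

Fix such a $b$, and let $X\in P$ have the smallest rank $\rho$. Regularity means that $A(y)X\ne0$ for all $y\ne0$. In particular, there is no $y$ with $0\ne A(y)\succeq0$ and $yb=0$, so $P$ has a positive definite member. By Theorem 3.1 it suffices to find a basis in which $\{1,\dots,\rho\}$ is a transversal.

First choose the basis so that $X=I_\rho\oplus0$. Let $M\in\mathcal M_P$ have spectral norm one, and partition it accordingly. For $0<\delta\le1$ and $U=I_\rho\oplus\delta I_{n-\rho}$,

$$U^TMU=\begin{pmatrix}M_{11}&\delta M_{12}\\\delta M_{12}^T&0\end{pmatrix}+\delta^2\begin{pmatrix}0&0\\0&M_{22}\end{pmatrix}.$$

Call the first summand $B$. Since $MX\ne0$, compactness gives $c>0$, independent of $M$ and $\delta$, with $\|B\|\ge c\delta$. Also $\operatorname{tr}B=M\circ X\ge0$, so $\lambda_1(B)\ge c\delta/n$. The quadratic form of $B$ vanishes on a subspace of codimension $\rho$, so $\lambda^+_{\rho+1}(B)=0$.

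For small $\delta$ we therefore have, uniformly in $M$,

$$\lambda_1(U^TMU)\ge c\delta/n-\delta^2>\delta^2\ge\lambda^+_{\rho+1}(U^TMU).$$

So $U^TMU$ has a gap at one of the positions $1,\dots,\rho$. □

## References

[AL12] A. Agrachev and A. Lerario: Systems of quadratic inequalities, *Proc. London Math. Soc.*, 105(3):622–660, 2012

[AP79] Y.-H. Au-Yeung and Y.-T. Poon: A remark on the convexity and positive definiteness concerning Hermitian matrices, *Southeast Asian Bull. Math.*, 3:85–92, 1979

[BC75] G. P. Barker and D. Carlson: Cones of diagonally dominant matrices, *Pacific J. Math.*, 57:15–32, 1975

[Bar95] A. Barvinok: Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom.*, 13:189–202, 1995

[Bar01] A. Barvinok: A remark on the rank of positive semidefinite matrices subject to affine constraints, *Discrete Comput. Geom.*, 25:23–31, 2001

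[BVB20] N. Boumal, V. Voroninski and A. S. Bandeira: Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs, *Comm. Pure Appl. Math.*, 73:581–608, 2020

[Bre97] G. E. Bredon: *Sheaf Theory*, second edition, Springer, 1997

[Fay06] L. Faybusovich: Jordan-algebraic approach to convexity theorems for quadratic mappings, *SIAM J. Optim.*, 17:558–576, 2006

[FL76] S. Friedland and R. Loewy: Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue, *Pacific J. Math.*, 62:389–399, 1976

[GJK04] E. Gutkin, E. A. Jonckheere and M. Karow: Convexity of the joint numerical range: topological and differential geometric viewpoints, *Linear Algebra Appl.*, 376:143–171, 2004

[IW21] J. Im and H. Wolkowicz: A strengthened Barvinok–Pataki bound on SDP rank, *Oper. Res. Lett.*, 49:837–841, 2021

[KS90] M. Kashiwara and P. Schapira: *Sheaves on Manifolds*, Springer, 1990

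[Pat94] G. Pataki: On the facial structure of cone-LP's and semi-definite programs, Management Science Research Report MSRR-595, Carnegie Mellon University, 1994

[Pat98] G. Pataki: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.*, 23:339–358, 1998
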